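# Gumbel Noise Is Almost Free: Generalization of MAP Perturbation Models without Counting Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A MAP perturbation model adds an independent Gumbel variable to the score of each of exponentially many structured outputs. The known generalization bound for weights of unrestricted norm pays for the logarithm of the number of outputs. We ask how much of this cost is caused by the noise. For every output space in $\{0,1\}^n$, with scores that add over coordinates, we show that the sample complexity of uniform convergence is that of the noiseless decoder, up to a factor $O(\ln n)$ and the usual sparsity term. For directed spanning trees and bipartite matchings on $v$ nodes, we show that the cost per nonzero weight is $\Theta(\ln^2 v)$, whereas counting outputs gives $v\ln v$.

## 1 Introduction

Structured predictors choose among combinatorial objects such as parse trees and word alignments. The number $r$ of candidates is usually exponential, but each candidate is assembled from a small stock of $n$ parts, and its score is the sum of the scores of its parts. In a MAP perturbation model (Papandreou and Yuille, 2011), the scores are perturbed before they are maximized. With one Gumbel variable per output, the prediction follows a conditional random field (CRF).

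Ghoshal and Honorio (2018) studied the probability that this prediction is wrong, which they call the CRF loss. For $m$ samples, they bounded its generalization error by
$$O\Big(\sqrt{s(\ln d+\ln m+\ln r)/m}\Big),$$
uniformly over all $s$-sparse weights in $\mathbb R^d$ and with no restriction on their norm. Their proof conditions on the noise and counts linearly inducible orderings of the outputs. For directed spanning trees on $v$ nodes, $\ln r$ has order $v\ln v$.

Conditioning on the noise erases the structure of the problem. Once every output has its own offset, a set of trees looks like an arbitrary list of $r$ labels. This leads to the question of this paper: *can the perturbed decoder overfit much more than the noiseless decoder on the same output space?*

**Our contributions.** We show that it cannot, whatever the output space. Let $V$ be the VC dimension of the noiseless zero-one loss with $s$ weights, in the worst case over features of the parts. The worst-case uniform deviation of the CRF loss lies, up to constants and truncation at one, between
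$$\sqrt{\frac{V+s\ln(d/s)}{m}}\qquad\text{and}\qquad\sqrt{\frac{V\ln n+s\ln d}{m}}$$
(Theorem 2). This follows from a sharper comparison with the growth function of the noiseless decoder, which has a version for every bounded loss (Theorem 1).

We then obtain matching bounds for specific spaces (Theorem 3). For directed spanning trees with arc features, $\ln r$ is replaced by $\Theta(\ln^2v)$, for both the CRF loss and the Hamming loss. The same holds for the CRF loss on bipartite matchings, and the upper bound extends to common bases of any two matroids. The result for trees uses a new procedure that finds an optimal tree in $O(\ln v)$ rounds of linear comparisons. Section 5 compares these results with earlier work.

## 2 Preliminaries

Fix an output space $Y\subseteq\{0,1\}^n$ with $n\ge2$ and $r=|Y|\ge2$. Its coordinates are called *parts*. An input $x$ supplies an arbitrary feature matrix $\Phi(x)\in\mathbb R^{n\times d}$ and a bias $b(x)\in\mathbb R^n$. Under weights $w$, the part scores are $\theta=\Phi(x)w+b(x)$, and the perturbed decoder outputs $y$ with probability
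$$q_\theta(y)\propto e^{\langle\theta,y\rangle}.$$

For $b=0$ this is the model of Ghoshal and Honorio with $\phi(x,y)=\Phi(x)^\top y$. Their noise scale, even if it depends on $w$, is absorbed into $w$. A bias amounts to one extra feature with a fixed weight. We assume $3\le s\le d$, and all implied constants are absolute.

Given a distortion $\Delta:Y\times Y\to[0,1]$, the loss of $w$ on $(x,y)$ is $\mathbb E_{y'\sim q_\theta}\Delta(y,y')$. The *CRF loss* uses $\Delta=\mathbf 1[y\ne y']$. For trees and matchings, the *Hamming loss* uses the fraction of the parts of $y$ that are missing from $y'$. Let $L(w,\mathcal D)$ and $L(w,\mathsf S)$ be the mean loss under a distribution $\mathcal D$ and on a sample $\mathsf S\sim\mathcal D^m$. We study
$$\mathrm{Gap}(\mathsf S)=\sup_{w\ s\text{-sparse}}|L(w,\mathcal D)-L(w,\mathsf S)|.$$

**Definition 1 (Noiseless complexity).** An *example* is a triple $(\Phi,b,y)\in\mathbb R^{n\times s}\times\mathbb R^n\times Y$. It *accepts* $w\in\mathbb R^s$ if its label $y$ is a maximizer of $\langle\Phi w+b,\cdot\rangle$ over $Y$.

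- $\Pi(p)$ is the largest number of acceptance patterns that $w\in\mathbb R^s$ can produce on $p$ examples.
- $V$ is the largest $p$ with $\Pi(p)=2^p$.
- $\Gamma(p)$ is the largest number of $p$-tuples of unique maximizers that $w\in\mathbb R^s$ can produce on $p$ examples.

We use the standard fact that $H$ affine functions on $\mathbb R^s$ have at most
$$\sum_{j\le s}2^j\binom Hj\le\big(2e(1+H/s)\big)^s\tag{1}$$
sign vectors in $\{-,0,+\}^H$. Taking $H=V2^n$ gives $V=O(sn)$. The examples with scores $w_i(2y-\mathbf 1)$ and label $y$ give $V\ge s$.

**Remark 1 (Without parts, noise can create capacity).** Let an input be a set $x$ with $\{0,J+1\}\subseteq x\subseteq\{0,\dots,J+1\}$. Its label has feature vector $0\in\mathbb R^2$, and each $j\in x$ gives a competing output with features $-(10^j,10^{-j})$. Whether the label is optimal is decided by $j=0$ and $j=J+1$, so it does not depend on $x$.

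At $w=(10^{-j},10^j)$, however, the CRF loss exceeds $0.1$ if $j\in x$ and is below $10^{-4}$ otherwise. The CRF loss therefore shatters $\lfloor\log_2J\rfloor$ inputs with a constant margin, while the noiseless loss shatters one.

## 3 Generalization Bound

The argument has two stages. We first cover the perturbed model in terms of the number of ways in which noiseless scores can tie. We then show that the noiseless decoder can tell these ties apart on a few additional examples.

### 3.1 Covering the score differences

Let $Z\subseteq\{0,1\}^N\setminus\{0\}$, and let $\vartheta(u)=Bu+b$ map $\mathbb R^D$ to $\mathbb R^N$. Define the slacks, the feasible region and the *tight set* of $u$ by
$$\sigma_z(u)=-\langle z,\vartheta(u)\rangle,\qquad Q=\{u:\sigma_z(u)\ge0\ \ \forall z\in Z\},\qquad T(u)=\{z\in Z:\sigma_z(u)=0\}.$$

Call the system *generic* if $B^\top$ is injective on $\operatorname{span}T(u)$ for every $u$. In that case the span has dimension at most $D$, and every linear functional on it has the form $z\mapsto\langle z,B\eta\rangle$.

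Almost every $b$ gives a generic system. Indeed, for each $T\subseteq Z$ whose span contains a nonzero $z_T\in\ker B^\top$, it suffices that $\langle z_T,b\rangle\neq0$.

**Lemma 1 (Covering the slacks).** *Consider a generic system in which the points of $Q$ have $F$ distinct tight sets. Let $0<\epsilon\le1\le R$. Every finite $W\subseteq Q$ can be split into at most $F\,(2NDR/\epsilon)^{O(D)}$ classes, on each of which every function $\min(\sigma_z,R)$ varies by at most $\epsilon$.*

*Proof.* Assume $W\neq\emptyset$ and intersect $Q$ with a box containing $W$. Encode the facets of the box by unit vectors in $2D$ new coordinates. For almost every box, the enlarged system is still generic. The resulting polytope $Q'$ is full-dimensional, because at any of its points some direction increases all tight slacks. A vertex is determined by its tight set, so $Q'$ has at most $3^DF$ vertices.

*Counting simplices.* By genericity, the normal cone at a vertex is linearly isomorphic to the cone generated by its tight set. Project the latter injectively onto $D$ of the coordinates. We obtain a pointed cone in $\mathbb R^D$ generated by $0/1$ vectors, which we triangulate using these generators.

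The corresponding simplices $\operatorname{conv}(0,z_1,\dots,z_D)$ lie in the unit cube, have disjoint interiors, and have volume at least $1/D!$. Hence there are at most $D!$ of them. Every flag (maximal chain of faces) of the cone is induced by a flag of one of these simplicial cones, so at most $(D!)^2$ flags of $Q'$ pass through a vertex. The barycentric subdivision has one simplex per flag. It therefore covers $Q'$ by at most $3^D(D!)^2F$ simplices.

*Counting scales.* For any $a\in\mathbb R^N$, the positive numbers $\langle z,a\rangle$ with $z\in\{0,1\}^N$ meet $O(N\ln 2N)$ dyadic intervals. To see this, pick one number from every second occupied interval, say $k$ numbers in all. Their $2^k$ subset sums are distinct, and each equals $\langle z',a\rangle$ for some $z'\in\{0,\dots,k\}^N$. Thus $2^k\le(k+1)^N$.

*Covering a simplex.* In a simplex with vertices $u_0,\dots,u_D$, write $u=\sum_jt_ju_j$. Then $\sigma_z(u)=\sum_jt_j\sigma_z(u_j)$, and all terms are nonnegative. Put $\epsilon'=\epsilon/(D+1)$.

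For every interval $[2^l,2^{l+1})$ containing some $\sigma_z(u_j)$, cut the range of $t_j$ at the multiples of $\epsilon'2^{-l-1}$, up to the first one exceeding $R2^{-l}$. This makes $O(N\ln(2N)R/\epsilon')$ cuts for each $j$. On each resulting interval, $\min(t_j\sigma_z(u_j),R)$ varies by at most $\epsilon'$ for every $z$.

Classify points by their simplex and by the intervals containing $t_0,\dots,t_D$. The claim follows because clipping nonnegative summands at $R$ does not change their sum clipped at $R$. ∎

### 3.2 Identifying ties

A face of a polytope can have exponentially many vertices, and a random direction may almost never reveal some of them. However, a face is determined by any set of its vertices that lies in none of its proper faces.

**Lemma 2 (Exposing a face).** *Let $P\subset\mathbb R^n$ be the convex hull of at most $2^n$ points. Let $M=(n+1)(n^2+2)$, and let $\zeta_1,\dots,\zeta_M$ be independent and uniform on $[0,1]^n$. There is $a\in\mathbb R^n$ such that, with probability at least $3/4$, the maximizers over $P$ of the directions $a+\zeta_j$ are unique and lie in no common proper face.*

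*Proof.* Assume $\dim P\ge1$, and let $\mu$ be the centroid of $P$. On $\operatorname{span}(P-\mu)$, the function
$$a\mapsto\mathbb E\max_{u\in P}\langle u-\mu,a+\zeta_1\rangle$$
is coercive. It is differentiable because the maximizer $u^*$ is almost surely unique. Choose $a$ to minimize it. The vanishing of the gradient gives $\mathbb Eu^*=\mu$.

For a facet of $P$, let $g$ be the affine function that vanishes on it and maps $P$ onto $[0,1]$. The centroid satisfies $g(\mu)\ge1/(n+1)$, so $u^*$ avoids the facet with probability at least $1/(n+1)$. There are at most $2^{n^2}$ facets, and $2^{n^2}e^{-M/(n+1)}<1/4$. ∎

**Lemma 3 (Removing the noise).** *Fix $p$ examples and $0<\epsilon\le1/4$. Let $W\subset\mathbb R^s$ be finite, and suppose that the losses of any two of its elements differ by more than $4\epsilon$ on some example. Then*
$$|W|\le\Gamma(pM)\,(pns/\epsilon)^{O(s)}.$$
*For the CRF loss, we also have*
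$$|W|\le\Pi\big(pn^{O(1)}\big)^2\,(pns/\epsilon)^{O(s)}.$$

*Proof.* Write $\theta_i(w)=\Phi_iw+b_i$ and $\tau=\ln(1/\epsilon)$. A small change of the biases preserves the hypothesis, so we may assume that the systems below are generic. Let $\zeta_{ij}$, for $i\le p$ and $j\le M$, be independent and uniform on $[0,1]^n$.

**Case I: any distortion.** Use the system
$$Z=\{(y'_1,\dots,y'_p,1):y'_i\in Y\},\qquad\vartheta(w,t)=(\theta_1(w),\dots,\theta_p(w),-t).$$
Lift each $w\in W$ to $Q$ by taking $t$ to be the largest total score. The joint law of the $p$ perturbed predictions is proportional to $e^{-\sigma_z}$, and the smallest slack is zero.

Clipping the slacks at $R=pn+\tau$ changes this law by at most $2^{pn}e^{-R}\le\epsilon$ in total variation. Changing each clipped slack by at most $\epsilon$ changes it by at most $2\epsilon$. Within a class of Lemma 1, the laws thus differ by at most $4\epsilon$, so each class contains at most one element of $W$. It remains to bound $F$.

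A nonempty tight set, attained at some $w$, is a product $T_1\times\dots\times T_p$. Here $T_i$ is the vertex set of the optimal face of $\operatorname{conv}Y$ for example $i$. By genericity, at most $s$ of the $T_i$ are not singletons. Take $a_i$ from Lemma 2 for $\operatorname{conv}T_i$. Genericity also gives a single $\eta\in\mathbb R^s$ such that $\langle\Phi_i\eta-a_i,\cdot\rangle$ is constant on $T_i$ for every $i$.

Consider the $pM$ examples with scores $\theta_i(\cdot)+\rho\zeta_{ij}$, where $\rho>0$ is small enough for all of the finitely many tight sets. At the weight $w+\rho\eta$, their maximizers are those of $a_i+\zeta_{ij}$ over $T_i$. With probability at least $2^{-s}$, these are unique and, for every $i$, the smallest face containing them is $\operatorname{conv}T_i$.

Some draw of the $\zeta_{ij}$ therefore identifies a $2^{-s}$ fraction of the nonempty tight sets. Hence $F\le1+2^s\Gamma(pM)$.

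**Case II: the CRF loss.** Let $y_i$ be the label of example $i$, and let $Z_i$ consist of the indicator vectors of the symmetric differences $y\triangle y_i$ for $y\in Y\setminus\{y_i\}$. With $\odot$ denoting the coordinatewise product, put
$$\vartheta_i(w)=(\mathbf 1-2y_i)\odot\theta_i(w)-\tau\mathbf 1,\qquad\sigma_{i,z}=-\langle z,\vartheta_i\rangle.$$
Writing $|z|$ for the number of ones in $z$, we have
$$\frac1{q_{\theta_i(w)}(y_i)}=1+\sum_{z\in Z_i}e^{\tau|z|-\sigma_{i,z}(w)}.\tag{2}$$

The condition that $\sigma_{i,z}(w)\ge0$ for all $z\in Z_i$ is acceptance by an example with a modified bias. This remains true after any constant shift of $\vartheta_i$.

Group the weights by the set $J$ of indices for which the condition holds. There are at most $\Pi(p)$ groups. Fix one. For $i\notin J$, equation (2) gives $q_{\theta_i(w)}(y_i)\le\epsilon$ throughout the group. In particular, the group has at most one element if $J=\emptyset$.

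Otherwise, place the sets $Z_i$, $i\in J$, in disjoint blocks of coordinates. Apply Lemma 1 to their union with $R=\tau(n+1)+n$. Clipping changes (2) by at most $\epsilon$, so the losses within a class differ by at most $3\epsilon$. Again it remains to bound $F$.

A tight set, attained at some $w$, is now a union of sets $T_i\subseteq Z_i$, at most $s$ of which are nonempty. For each nonempty one, let
$$P_i=\operatorname{conv}\{z/|z|:z\in T_i\},\qquad h_i(a)=\max_{u\in P_i}\langle u,a\rangle.$$
The polytope $P_i$ is a face of $\operatorname{conv}\{z/|z|:z\in Z_i\}$, and it determines $T_i$. Take $a_i$ from Lemma 2 for $P_i$. Since $h_i(a+t\mathbf 1)=h_i(a)+t$, we may arrange that $h_i(a_i)=0$. By genericity, there is one direction $\eta$ along which the derivative of each $\vartheta_i$ agrees with $a_i$ on $\operatorname{span}T_i$.

Let $\kappa=1/(4Mn)$. Form a test example for each
$$i\in J,\qquad j\le M,\qquad\mathbf e\in\{0,\mathbf e_1,\dots,\mathbf e_n\},\qquad t\in(\kappa/n)\mathbb Z\cap[0,2]$$
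by shifting $\vartheta_i$ by $\rho(\zeta_{ij}+\kappa\mathbf e-t\mathbf 1)$. These $pn^{O(1)}$ tests do not depend on the tight set. For small $\rho$, a test always accepts $w+\rho\eta$ if $T_i=\emptyset$. Otherwise it accepts exactly when
$$h_i(a_i+\zeta_{ij}+\kappa\mathbf e)\le t.$$

Let $\hat z_{ij}$ indicate the coordinates $l$ for which the tests with $\mathbf e=0$ and $\mathbf e=\mathbf e_l$ disagree at some $t$. It is zero if $T_i=\emptyset$. Otherwise, let $z_{ij}\in T_i$ attain $h_i(a_i+\zeta_{ij})$, a value in $[0,1]$. We compare $\hat z_{ij}$ with $z_{ij}$ coordinate by coordinate.

- If $z_{ij}$ contains $l$, adding $\kappa\mathbf e_l$ raises $h_i$ by at least $\kappa/n$. So $\hat z_{ij}$ contains $l$.
- To bound the opposite error, fix all coordinates of $\zeta_{ij}$ except the $l$-th, which we call $\xi$. Then $h_i=\max(\alpha,\psi(\xi))$, where the constant $\alpha$ comes from vectors avoiding $l$ and the increasing function $\psi$ from vectors containing $l$. An error requires $\psi(\xi)\le\alpha<\psi(\xi+\kappa)$, which has probability at most $\kappa$.

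Thus $\hat z_{ij}=z_{ij}$ for all $j$ with probability at least $3/4$. Together with Lemma 2, this shows that the acceptance pattern identifies $P_i$ with probability at least $1/2$, independently over $i$. As in Case I, we conclude that $F\le2^s\Pi(pn^{O(1)})$. ∎

### 3.3 Uniform convergence

**Theorem 1 (Generalization from noiseless growth).** *Let $G\ge s$, and suppose that $\ln\Gamma(p)\le G\ln(n(1+p/s))$ for all $p$. For every distortion and every $\mathcal D$, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\mathsf S)=O\left(\sqrt{\frac{G\ln(nG/s)+s\ln d+\ln(1/\delta)}m}\right).$$
*For the CRF loss, the hypothesis may be placed on $\Pi$ instead of $\Gamma$.*

*Proof.* Fix a support of size $s$. Take $\mathcal N\ge2$ weights on it whose loss functions are pairwise more than $\epsilon$ apart in $L_2(\mathsf S)$. Each pair differs by more than $\epsilon/2$ on at least a $3\epsilon^2/4$ fraction of the sample. By random selection and a union bound, some $p=\lceil3\ln\mathcal N/\epsilon^2\rceil$ examples witness such a difference for every pair.

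Apply Lemma 3 with $\epsilon/8$. For $t=(\ln\mathcal N)/s$ and $g=G/s$, it gives
$$t=O\big(g\ln(n(1+t)/\epsilon)+\ln s\big).$$
The inequality $\alpha\ln(1+t)\le(1+t)/2+\alpha\ln(2\alpha)$ then yields $t=O(g\ln(ng/\epsilon)+\ln s)$.

There are at most $d^s$ supports, so the loss class has empirical metric entropy $O(G\ln(ng/\epsilon)+s\ln d)$. Dudley's entropy integral and the standard Rademacher deviation bound complete the proof. ∎

We can now compare the perturbed and noiseless decoders on an arbitrary output space.

**Theorem 2 (Gumbel noise is almost free).** *For every $Y\subseteq\{0,1\}^n$ and every $\mathcal D$, with probability at least $1-\delta$, the CRF loss satisfies*
$$\mathrm{Gap}(\mathsf S)=O\left(\sqrt{\frac{V\ln n+s\ln d+\ln(1/\delta)}m}\right).$$
*Conversely, for every $m$ there are features, biases and a distribution for which*
$$\mathbb E\,\mathrm{Gap}(\mathsf S)=\Omega\left(\min\left\{1,\sqrt{\frac{V+s\ln(d/s)}m}\right\}\right).$$

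*Proof.* By the Sauer–Shelah lemma and $V\ge s$, the function $\Pi$ satisfies the hypothesis of Theorem 1 with $G=2V$. The upper bound follows because $V=O(sn)$.

For the lower bound, call $k\ge2$ labeled inputs *strictly shattered* if every subset $I$ of them has an $s$-sparse weight with two properties:

- on $I$, the label is the unique maximizer;
- off $I$, every maximizer has distortion at least $1/2$.

Let $\mathcal D$ be uniform on such inputs, and let $\hat p_i$ be their empirical frequencies. Take $I=\{i:\hat p_i>1/k\}$, and multiply all features and biases by a large constant. Up to an arbitrarily small error, the gap is then at least $\frac12\sum_i(1/k-\hat p_i)_+$. The usual estimate of a binomial mean absolute deviation gives
$$\mathbb E\,\mathrm{Gap}(\mathsf S)=\Omega\big(\min\{1,\sqrt{k/m}\}\big).\tag{3}$$

Adding a small positive multiple of $2y_i-\mathbf 1$ to each bias turns $V$ shattered examples into strictly shattered ones.

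For the sparsity term, let $l=\lfloor\log_2(d/s)\rfloor$. Use $s$ blocks of coordinates, each indexed by $\pi\in\{\pm1\}^l$. For $i\le s$ and $j\le l$, input $(i,j)$ has a fixed label $y$ and scores
$$\theta=\Big(\sum_\pi\pi_jw_{i,\pi}\Big)(2y-\mathbf 1).\tag{4}$$
Selecting one coordinate per block strictly shatters these $sl$ inputs. Apply (3) to the larger of the two constructions. ∎

## 4 Tight bounds for trees and matchings

A *$K$-round procedure* asks, in each of $K$ rounds, for the signs of $n^{O(1)}$ linear forms in $\theta$. The forms may depend on the answers from earlier rounds.

Run such a procedure on $p$ examples at once, and apply (1) in each round. As $w$ ranges over $\mathbb R^s$, the number of transcripts is at most
$$\big(n(1+p/s)\big)^{O(sK)}.\tag{5}$$
So Theorem 1 applies with $G=O(sK)$ if the procedure finds a maximizer. For the CRF loss, it is enough that the procedure decides whether a given label is optimal.

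### 4.1 Decoding directed spanning trees

We consider spanning trees of the complete digraph on $v$ nodes, directed toward a fixed root. The parts are the arcs, and their costs are $c=-\theta$.

**Lemma 4 (Logarithmically many rounds).** *There is an $O(\ln v)$-round procedure that finds a directed spanning tree of minimum cost.*

*Proof.* We accelerate the algorithm of Chu and Liu (1965) and Edmonds (1967), which starts with singleton *clusters*. When a non-root cluster $U$ is created, it selects its cheapest outgoing arc, with ties broken by a fixed order. That cost $\pi_U$ is subtracted from all arcs leaving $U$. Whenever the selected arcs form a cycle of current clusters, these clusters become the children of a new cluster.

When no cycle remains, the clusters and their selected arcs determine an optimal tree. Merges of different cycles commute, so the hierarchy of clusters does not depend on the order of the merges.

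*Chains.* Fix a state of the algorithm, with current costs $c\ge0$, and a cycle $C$ of selected arcs. Let $U_0$ be the union of $C$. Given $U_j$ and its selected arc $e_j$, follow selected arcs from the head of $e_j$. If they lead back to $U_j$, add the visited clusters to obtain $U_{j+1}$. Otherwise stop.

We call $U_0\subset U_1\subset\cdots$ the *chain* of $C$. Chains of different cycles are disjoint, because each consists of clusters whose selected arcs lead into its cycle.

If a current cluster $A$ first appears in $U_j$, put $g(A)=\sum_{i<j}\pi_{U_i}$. By the subtraction rule, $e_j$ minimizes
$$g(\text{cluster containing the tail of }e)+c(e)\tag{6}$$
over the arcs $e$ leaving $U_j$, and the minimum is $\sum_{i\le j}\pi_{U_i}$.

Tracing back the arcs $e_i$ and the selected arcs of cost zero gives a path from $C$ to $A$ inside $U_j$, of length $g(A)$. No walk from $C$ to $A$ is shorter. Indeed, it must leave each of $U_0,\dots,U_{j-1}$, and every arc costs at least the sum of $\pi_{U_i}$ over the sets $U_i$ that it leaves. Thus $g(A)$ is the distance from $C$ to $A$.

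*The procedure.* For current non-root clusters $A$ and $B$, let $c(A,B)$ be the least cost of an arc from $A$ to $B$, with $c(A,A)=0$. We keep a table satisfying
$$\operatorname{dist}(A,B)\le\ell(A,B)\le c(A,B).$$
After the singletons have made their selections, set $\ell=c$. Then repeat the following phase.

1. Twice, replace every $\ell(A,B)$ by $\min_{A'}\{\ell(A,A')+\ell(A',B)\}$.
2. For each cycle $C$, estimate the distances from $C$ by
$$\hat g(A)=\min_{A'\in C,\ B}\{c(A',B)+\ell(B,A)\}.$$
Sort the arcs by (6) with $\hat g$ in place of $g$. This order determines a proposed chain and its selected arcs.
3. Check all proposed selections against the subtraction rule. In each chain, create the clusters that precede the first wrong selection.
4. Reset $\ell$ to $c$ on pairs involving a new cluster, and keep the other entries.

Merging cannot increase the distances between surviving clusters, so the table remains valid. Given the earlier answers, every compared quantity is a linear form in $\theta$. In particular, all checks in step 3 can be made at once. A phase therefore takes $O(1)$ rounds.

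Only correct merges are performed. Moreover, $\hat g\ge g$ along a chain, and $U_j$ is created whenever equality holds throughout $U_j$.

*Progress of the table.* Give weight $\omega(A)=2^t$ to a cluster created in phase $t$, and weight $1$ to a singleton. Suppose that $A_1,\dots,A_k$ are current at the start of phase $t$ and have total weight at most $2^{t-1}$. We claim that after step 1 of that phase,
$$\ell(A_1,A_k)\le\sum_{i<k}c(A_i,A_{i+1}).\tag{7}$$

This is trivial for $k=1$, and hence for $t=1$. Otherwise, choose $A_j$ so that the portions before and after it each have weight at most $2^{t-2}$. Their clusters were already current in phase $t-1$. By induction, (7) held for each nonempty portion then, and it has been preserved since. Step 1 joins the two portions and the two arcs at $A_j$, which proves the claim.

*Number of phases.* We show by induction that $\omega(U)\le|U|^3$ for every cluster $U$ of the hierarchy. Starting from a non-singleton $U$, repeatedly descend to a largest child. Call the other children met along this path *light*. They are disjoint, and each has size at most $|U|/2$. Their total weight $\Sigma$ therefore satisfies
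$$\Sigma\le\sum_{A\text{ light}}|A|^3\le|U|^3/4.$$

Let $t$ be least with $2^{t-1}\ge\Sigma$. All light clusters are created before phase $t$. If $U$ is not, take the smallest cluster on the descending path that has not been created. Its children form a current cycle $C$, whose chain follows the path up to $U$.

The shortest paths traced above from $C$ to the other current clusters of $U$ visit, after their first arc, only distinct light clusters. By (7), $\hat g=g$ throughout $U$. Hence $U$ is created by phase $t$, and $2^t\le4\Sigma\le|U|^3$. The procedure thus ends within $3\log_2v$ phases. ∎

### 4.2 Matching upper and lower bounds

For the lower bound we use a theorem of Carstensen (1983) and Mulmuley and Shah (2001), in the form proved by Gajjar and Radhakrishnan (2019, Theorem 1 and Lemma 14):

> For every large $\nu$, there is a directed acyclic graph on $\nu$ nodes, with arc costs affine in a parameter $\lambda$, in which $\nu^{\Omega(\ln\nu)}$ source–sink paths are each the unique shortest path for some $\lambda$.

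**Theorem 3 (Trees, matchings and matroid intersections).**

*(i) For directed spanning trees on $v$ nodes and any distortion, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\mathsf S)=O\left(\sqrt{\frac{s(\ln^2v+\ln d)+\ln(1/\delta)}m}\right).$$

*(ii) For the CRF loss on the common bases of two matroids of rank $k$ on $n$ elements, the same bound holds with $\ln(2k)\ln n$ in place of $\ln^2v$. In particular, the bound in (i) holds for the CRF loss on perfect matchings of $K_{v,v}$.*

*(iii) For trees or perfect matchings, every large $v$ and every $m$, there are features without bias and a distribution for which both the CRF loss and the Hamming loss satisfy*
$$\mathbb E\,\mathrm{Gap}(\mathsf S)=\Omega\left(\min\left\{1,\sqrt{\frac{s(\ln^2v+\ln(d/s))}m}\right\}\right).$$

*Proof.* Part (i) follows from Lemma 4, (5) and Theorem 1.

For (ii), we use the weight-splitting theorem of Frank (1981). A common base $y$ is optimal exactly when, for some $\alpha\in\mathbb R^n$, it is optimal for $\alpha$ in the first matroid and for $\theta-\alpha$ in the second. A base of a single matroid is optimal exactly when no single exchange improves it. So $y$ is optimal if and only if the following system, over $e\in y$ and $f\notin y$, has a solution:
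$$\begin{aligned}\alpha_f-\alpha_e&\le0&&\text{if }y-e+f\text{ is a base of the first matroid},\\ \alpha_e-\alpha_f&\le\theta_e-\theta_f&&\text{if }y-e+f\text{ is a base of the second matroid}.\end{aligned}$$

These difference constraints are feasible exactly when their graph has no negative cycle. A simple cycle alternates between $y$ and its complement, so it has at most $2k$ arcs. Repeated min-plus squaring detects a negative cycle in $O(\ln2k)$ rounds. Now apply (5) and Theorem 1 with $\Pi$.

For (iii), take the graph of the quoted theorem with $\nu=\lfloor v/4\rfloor$, source $a$ and sink $o$. Delete arcs entering $a$ or leaving $o$. Let $\mathcal P$ be its family of uniquely shortest paths, and let $l=\Omega(\ln^2v)$ be largest with $4^l<|\mathcal P|$.

*Hashing the paths.* Assign independent uniform vectors in $\mathbb F_2^l$ to the arcs, and let $h(P)$ be their sum along a path $P$. Distinct paths have distinct nonzero incidence vectors, so the values $h(P)$ are uniform and pairwise independent. By Chebyshev's inequality, a given value is missed with probability at most $2^l/|\mathcal P|$. We can therefore fix an assignment for which $h$ maps $\mathcal P$ onto $\mathbb F_2^l$.

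For each $j\le l$, make two copies of every node to track the $j$-th coordinate of the running sum. Paths from $(a,0)$ to $(o,1)$ then correspond to original paths with $h_j(P)=1$. Use the remaining $v-2\nu\ge v/2$ nodes to add a *bypass* path from $(a,0)$ to $(o,1)$, of total cost $\mu$. All costs are linear in $w=(1,\lambda,\mu)$.

For $P\in\mathcal P$, choose $\lambda$ making $P$ uniquely shortest, and choose $\mu$ slightly above its cost. In graph $j$, the unique shortest path is the bypass if $h_j(P)=0$, and the copy of $P$ otherwise. As $P$ varies, all $2^l$ patterns occur.

*From paths to trees.* Only finitely many weights are in use, and all have first coordinate $1$. Add to each arc a large multiple of the difference between the topological positions of its endpoints. This makes all costs positive and preserves comparisons between source–sink paths.

Take $(o,1)$ as the root. Give every other node except $(a,0)$ an arc of cost zero to $(a,0)$, and give all remaining arcs a prohibitive cost. The unique optimal tree consists of the shortest path, with every node off that path pointing to $(a,0)$. Let the label be the tree of the bypass. When the bypass loses, at least $v/2$ nodes change their outgoing arc.

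*From paths to matchings.* Start from the same acyclic graphs, built on $v+1$ nodes. Make a left copy of every node except the sink, and a right copy of every node except the source. Turn each arc into an edge from the left copy of its tail to the right copy of its head. Join the two copies of each internal node at cost zero, and make all other edges prohibitive.

By acyclicity, perfect matchings without prohibitive edges correspond bijectively to source–sink paths. Take the matching of the bypass as the label. When the bypass loses, at least half of the edges of the label are lost.

In both cases, three coordinates strictly shatter $l$ inputs. Using $\lfloor s/3\rfloor$ disjoint triples strictly shatters $\Omega(s\ln^2v)$ inputs. Construction (4) also works for both losses if its label is disjoint from some other output, as holds for a Hamiltonian path or any perfect matching. The claim follows from (3). ∎

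**Remark 2.** The terms $\ln^2v+\ln d$ and $\ln^2v+\ln(d/s)$ have the same order whenever $s\le\sqrt d$ or $s$ is polynomial in $v$. The proofs also show that, along a line of cost vectors, the largest possible number of uniquely optimal directed spanning trees is $v^{\Theta(\ln v)}$.

## 5 Related Work

The closest result is Theorem 1 of Ghoshal and Honorio (2018), which applies to arbitrary joint feature maps. At that generality its factor $\ln r$ is necessary: Daniely and Shalev-Shwartz (2014) showed that it can arise for noiseless empirical risk minimizers. They also gave a compression-based learner that avoids this factor, which is a different goal from uniform convergence. Bello, Ghoshal and Honorio (2019) proved minimax lower bounds for factor-graph predictors. The upper bounds of Cortes et al. (2016) and Mustafa et al. (2021) use the decomposition into parts, but depend on norms and margins. To our knowledge, neither the general comparison in Theorem 2 nor the rates in Theorem 3 appear in the literature.

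Counting noiseless maximizers is a problem of parametric optimization. For shortest paths with one parameter, the answer is $v^{\Theta(\ln v)}$, by work of Gusfield and Carstensen; see Gajjar and Radhakrishnan (2019). Hrubeš and Yehudayoff (2021) studied the question for general polytopes. The idea of growing a cycle by shortest paths comes from the parallel algorithm of Lovász (1985), which uses logarithmically many successive shortest-path computations and so takes $O(\ln^2v)$ rounds. Lemma 4 saves a logarithm by keeping one partially computed distance table across all merges.

Several other ingredients are known:

- The bound on dyadic scales in Lemma 1 is due to Goemans; see Radzik (1998).
- Vernicos and Walsh (2018) related flags of polytopes to volume growth in Hilbert geometry, which suggested the use of flags here.
- Matching the mean of a perturbed maximizer to an interior point is standard; see Berthet et al. (2020).
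- The one-coordinate argument in Lemma 3 follows the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).
- The subsampling step in Theorem 1 is due to Dudley (1978), and the count (5) follows Bartlett, Maiorov and Meir (1998).

## 6 Concluding remarks

When scores add over parts, the exponentially many Gumbel variables contribute little to the worst-case capacity of a MAP perturbation model. Our results concern uniform convergence and make no claim about minimizing the empirical loss efficiently.

Two questions are not settled here. The first is whether the factor $\ln n$ in Theorem 2 is ever necessary; it is not for trees or matchings. The second is the exact rate of the Hamming loss on matchings, for which Theorem 1 reduces the upper bound to counting solutions of noiseless parametric assignment problems.
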